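\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{tikz}
\usepackage{fullpage}
\newcommand{\eps}{\varepsilon}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\loss}{\mathcal{L}}
\newtheorem{observation}{Observation}

\begin{document}
\title{The Complexity of Attack and Defense Games on Networks with Coalitions of Defenders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Attack and Defense Games with Coalitions of Defenders}
\institute{}
\maketitle

\begin{abstract}
We study the attack and defense game on networks of Bloch et al.~\cite{BCD}, with protection costs $x^2/2$ and values in $(0,1]$, when the $n$ defenders are partitioned into coalitions. Let $s$ be the number of defenders who are neither alone nor in the largest coalition. We show that an $\eps$-Nash equilibrium can be computed in time $(n/\eps)^{O(s+1)}$ on every network. Conversely, for every efficiently constructible sequence of partitions with $s\ge n^{\Omega(1)}$, the problem is PPAD-complete for inverse polynomial $\eps$. This covers two coalitions of equal size as well as coalitions of size two. For exponentially small $\eps$ the problem is PPAD-hard already when $s=16$.
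\end{abstract}

\section{Introduction}

Countries that lie on the routes of smugglers or terrorists seldom act entirely alone, and they seldom act as one. Some belong to a union with a common border policy, some have bilateral agreements, and the rest look after themselves. A member of an alliance may inspect traffic that poses no threat to him, because it is headed for one of his partners.

Bloch, Chatterjee, and Dutta~\cite{BCD} model interception on a network as a game in which an attacker picks a target and a path leading to it, while every node picks a costly probability of stopping her. They characterize the Nash equilibrium (NE) for independent nodes and compare it with the outcome when all the nodes cooperate. Ka\'zmierowski and Dziubi\'nski~\cite{KD} compute the NE for independent nodes in time $O(n^4)$. Their method rests on the fact that a node which is not attacked does not invest, and so can be eliminated. They close by pointing out that this fails once defenders coordinate, since a node of little value may then be protected for the sake of the nodes behind it. We determine what coordination does to the complexity of the game.

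\paragraph{Our Contribution}
We allow an arbitrary partition $\CC$ of the defenders into coalitions. The networks are undirected, the cost of protection is $x^2/2$, and all values lie in $(0,1]$. The complexity of finding an approximate NE turns out to be governed by a single parameter: the number $s=s(\CC)$ of defenders who remain after deleting one largest coalition and all the singleton coalitions.
\begin{enumerate}
\item A NE in which the defenders do not randomize always exists, and an $\eps$-NE can be computed in time $(n/\eps)^{O(s+1)}$ (Theorem~\ref{th:alg}). In particular, there is a fully polynomial approximation scheme for one coalition of any size among any number of independent defenders.
\item For \emph{every} efficiently constructible sequence of partitions with $s\ge n^{\alpha}$, where $\alpha>0$ is fixed, finding an $n^{-\alpha}$-NE is PPAD-complete (Theorem~\ref{th:hard}). Thus the game is hard with only two defending players, and it is hard when each defender coordinates with at most one other.
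\item If $\eps$ is given in binary, the problem is PPAD-hard for $s=16$ (Theorem~\ref{th:precision}). So $1/\eps$ cannot be replaced by $\log(1/\eps)$ in the first result, unless PPAD is solvable in polynomial time.
\end{enumerate}
The threshold in the second result is the right one. If $s=n^{o(1)}$ and $\eps$ is inverse polynomial, our algorithm takes time $2^{n^{o(1)}}$, and PPAD-hardness would put all of PPAD in subexponential time.

The algorithm treats the attacks on the largest coalition as a single flow. Independent defenders alter the lengths of paths but conserve this flow, which makes a suitable iteration a contraction in the $\ell_1$ norm. Further coalitions break this structure: one coalition can react to the investment of another without adding to its flow. We use this to build logical gates.

\paragraph{Related Work}
The closest works are~\cite{BCD} and~\cite{KD}. For independent defenders the algorithm of~\cite{KD} is exact and faster than ours. We are not aware of earlier complexity results for the partitions that lie between independence and full cooperation.

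Washburn and Wood~\cite{WW} solve a zero-sum game between an evader and a single inspector by network flow methods, and Chan et al.~\cite{CCO} compute equilibria for a class of games with many interdependent defenders. Sreekumaran et al.~\cite{SHLUS} consider several interdictors with budgets, each lengthening the shortest path of his own adversary. They find equilibria of the continuous version with Lemke's algorithm. Stackelberg security games with several defenders are studied in~\cite{LSV}, and coalition formation in such games in~\cite{MGK}. Klimm and Warode~\cite{KW} prove PPAD-hardness of multi-class Wardrop equilibria with class-specific costs. In our game, by contrast, all attacks start at one node and face the same interception probabilities.

We borrow several techniques. Taking logarithms to turn evasion probabilities into lengths is standard in interdiction. The monotone structure of nonlinear flow equations is classical~\cite{Rh} (see also~\cite{GSV}), and the link between monotonicity, conservation, and $\ell_1$ nonexpansiveness is due to Crandall and Tartar~\cite{CT}. Our reductions start from the results of Deligkas et al.~\cite{DFHM} and Mehta~\cite{Me}. Bimatrix games of constant rank are an earlier example in which an approximation scheme, based on a low-dimensional grid~\cite{KT}, coexists with PPAD-hardness at high precision~\cite{Me}.

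\section{The Model}\label{sec:model}

The \emph{attacker}, node $0$, and the \emph{defenders}, $[n]=\{1,\ldots,n\}$, are the nodes of a connected undirected graph $G$. Let $P(G)$ be the set of simple paths from $0$ to a defender, and let $t(p)$ be the last node, or \emph{target}, of $p\in P(G)$. We write $i\in p$ if $i$ is a defender on $p$, the target included. For a vector $y$ we put $y(p)=\sum_{i\in p}y_i$, and $u_+$ stands for $\max(u,0)$.

A successful attack on $j$ brings $b_j\in(0,1]$ to the attacker and costs $j$ the amount $d_j\in(0,1]$. These values are rational. Node $i$ intercepts an attack with probability $x_i\in[0,1]$ at cost $x_i^2/2$. For this cost function, $d_j\le1$ is Assumption~1 of~\cite{KD}, while $b_j\le 1$ is a normalization. An attack along $p$ succeeds with probability $\beta(p,x)=\prod_{i\in p}(1-x_i)$.

The defenders are divided into \emph{coalitions} by a partition $\CC$ of $[n]$, and $C(i)$ denotes the coalition of $i$. Simultaneously, the attacker chooses a probability distribution $\pi$ on $P(G)$ and each $C\in\CC$ chooses $(x_i)_{i\in C}$. The payoffs are
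\begin{equation*}
U(\pi,x)=\sum_{p}\pi(p)\,b_{t(p)}\,\beta(p,x),\qquad
V_C(\pi,x)=-\sum_{p:\,t(p)\in C}\pi(p)\,d_{t(p)}\,\beta(p,x)-\sum_{i\in C}\frac{x_i^2}{2}.
\end{equation*}
So a coalition receives the sum of the payoffs of its members. The partition into singletons gives the game of~\cite{BCD,KD}.

A profile $(\pi,x)$ is an \emph{$\eps$-NE} if neither the attacker nor any coalition can gain more than $\eps$ by deviating. A NE is a $0$-NE. In computational problems, $\pi$ is given as a list of paths with their probabilities.

\begin{definition}
Fix a largest coalition $K\in\CC$. Let $S$ be the set of defenders outside $K$ who form singleton coalitions, and let $R=[n]\setminus(K\cup S)$. We put $s(\CC)=|R|$.
\end{definition}

\section{Properties of the Nash Equilibria}\label{sec:properties}

The marginal benefit of protection at $i$ to the coalition $C(i)$ is
\begin{equation}\label{eq:xi}
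\xi_i(\pi,x)=\sum_{p\ni i,\ t(p)\in C(i)}\pi(p)\,d_{t(p)}\prod_{j\in p,\ j\ne i}(1-x_j)\ \in[0,1].
\end{equation}

\begin{lemma}\label{lem:necessary}
Every profile satisfies $\sum_i x_i\xi_i\le1$. Every $\eps$-NE satisfies $|x_i-\xi_i|\le\sqrt{2\eps}$ for all $i$.
\end{lemma}

\begin{proof}
For each $p$, the sum $\sum_{i\in p}x_i\prod_{j\in p,\,j\ne i}(1-x_j)$ is the probability that exactly one of several independent events occurs. This gives the first claim. As a function of $x_i$ alone, $V_{C(i)}$ equals $\xi_ix_i-x_i^2/2$ plus a constant. Hence moving $x_i$ to $\xi_i$ gains $(x_i-\xi_i)^2/2$. \qed
\end{proof}

The converse needs an argument, because the payoff of a coalition need not be concave. For example, the Hessian of $w\prod_{i\le3}(1-x_i)+\sum_{i\le 3}x_i^2/2$ at $(1,0,0)$ has determinant $1-2w^2$. Nevertheless, the first-order conditions are sufficient.

\begin{lemma}\label{lem:critical}
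Let $w_A\ge0$ for $A\subseteq C$, with $W=\sum_Aw_A<1$. The function
\begin{equation*}
\loss_w(x)=\sum_{A}w_A\prod_{i\in A}(1-x_i)+\sum_{i\in C}\frac{x_i^2}{2}
\end{equation*}
has exactly one critical point in $[0,1]^C$, and this point minimizes it over $[0,1]^C$.
\end{lemma}

\begin{proof}
We may assume that each $i$ lies in a set of positive weight, as the other coordinates separate. Put $z_i=1-x_i$. Then $\nabla\loss_w(x)=x-\xi(x)$, where $\xi_i(x)=\sum_{A\ni i}w_A\prod_{j\in A\setminus\{i\}}z_j\in[0,1)$. Minimizing in each coordinate shows that a minimizer is a critical point. At a critical point all $x_i<1$, and therefore all $x_i>0$. Consequently the homotopy $x-t\xi(x)-(1-t)\mathbf 1/2$, $t\in[0,1]$, has no zero on the boundary of the cube, and $\nabla\loss_w$ has Brouwer degree $1$. It suffices to prove that the Hessian is positive definite at every critical point, for then each of them contributes $1$ to the degree.

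Let $x$ be critical. First, $x_i+x_j<1$ for $i\ne j$. Otherwise $z_i+z_j\le1$, each set $A$ contributes at most $w_A$ to $\xi_i+\xi_j$, and $x_i+x_j\le W<1$, a contradiction. Let $x_1$ be the largest coordinate, so that $x_j<\min(z_1,1/2)$ for $j\ne1$.

Put $m_A=w_A\prod_{i\in A}z_i$. Then $\sum_{A\ni i}m_A=x_iz_i$. The Hessian form at a nonzero vector $(z_iu_i)_{i\in C}$ equals $T+z_1(1-2x_1)u_1^2$, where
\begin{equation*}
T=\sum_Am_A\Big(\sum_{i\in A}u_i\Big)^2+\sum_{j\ne1}z_j(1-2x_j)u_j^2>0 .
\end{equation*}
This settles the case $x_1\le1/2$. Suppose $x_1>1/2$, and let $m_{1j}=\sum_{A\supseteq\{1,j\}}m_A\le x_jz_j$. Bounding the probability of exactly one event by that of at least one, we get
\begin{equation*}
\sum_{j\ne1}m_{1j}\frac{x_j}{z_j}\le z_1\sum_{A\ni1}w_A\Big(1-\prod_{k\in A\setminus\{1\}}z_k\Big)\le z_1(W-x_1)<z_1^2 .
\end{equation*}
Moreover, $x_j<z_1$ implies $z_j/(1-2x_j)\le x_1/(2x_1-1)$. Hence
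\begin{equation*}
x_1z_1+\sum_{j\ne1}\frac{m_{1j}^2}{z_j(1-2x_j)}<x_1z_1+\frac{x_1z_1^2}{2x_1-1}=\frac{x_1^2z_1}{2x_1-1}.
\end{equation*}
We apply the Cauchy--Schwarz inequality to the identity
$x_1z_1u_1=\sum_{A\ni1}m_A\sum_{i\in A}u_i-\sum_{j\ne1}m_{1j}u_j$
and obtain $(x_1z_1u_1)^2<T\,x_1^2z_1/(2x_1-1)$. That is, $T>z_1(2x_1-1)u_1^2$, as required. \qed
\end{proof}

\begin{lemma}\label{lem:sufficient}
Suppose that $d_j\le1-\eps$ for all $j$, where $\eps>0$, and that $|x_i-\xi_i(\pi,x)|\le\delta\le\eps/(4n^2)$ for all $i$. Then no coalition can gain more than $3n^2\delta$ by deviating.
\end{lemma}

\begin{proof}
With the other strategies fixed, $-V_C=\loss_w$ for weights of total at most $1-\eps$. Let $x'_i=x_i+\delta\le1$ for $i\in C$. Each $\xi_i$ is nonincreasing and $1$-Lipschitz in every coordinate, so $e_i=x_i'-\xi_i(x')$ lies in $[0,(n+1)\delta]$. Add $e_i$ to the weight of $\{i\}$, for each $i\in C$. The new weights $w'$ have total less than $1$, and $x'$ is a critical point of $\loss_{w'}$. By Lemma~\ref{lem:critical} it is a minimizer. Since $0\le\loss_{w'}-\loss_w\le2n^2\delta$,
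\begin{equation*}
\loss_w(x)\le\loss_w(x')+n\delta\le\loss_{w'}(x')+n\delta\le\min\loss_w+3n^2\delta ,
\end{equation*}
which is the claim. \qed
\end{proof}

\section{Computation of Approximate NE}\label{sec:algorithm}

We may assume that $1/\eps$ is an integer, at least $10$. We round all $b_j$ and $d_j$ to multiples of $\eps$ in $[\eps,1-\eps]$. This changes every payoff by at most $\eps$, so an $\eps$-NE of the rounded game is a $3\eps$-NE of the original one. Put
\begin{equation*}
N=n/\eps,\qquad \ell_j=\ln b_j\le 0,\qquad \Lambda=\lceil4\ln N\rceil,\qquad H=2n(\Lambda+1)+2,\qquad \eta=N^{-c},
\end{equation*}
where $c$ is a sufficiently large absolute constant. In this section a quantity is \emph{negligible} if its absolute value is at most $N^{O(1)}\eta$, with an exponent that does not depend on $c$. We write $u\approx v$ if $u-v$ is negligible. By the choice of $c$, negligible quantities are smaller than any of the fixed powers of $1/N$ with which we compare them.

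\subsection{An Auxiliary Flow Problem}

The flow problem depends on a parameter
\begin{equation*}
\theta=(\lambda,h)\in\Theta=[-\Lambda,1]\times[0,\Lambda]^{K\cup R}.
\end{equation*}
Its meaning is as follows. Call $y_i=-\ln(1-x_i)$ the \emph{length} of node $i$. The number $\lambda$ is a guess of the logarithm of the attacker's payoff, and $h_i$ is a guess of $y_i$ for $i\in R$. For $i\in K$, the condition $x_i=\xi_i$ says that the expected loss of $K$ from attacks through $i$ equals $x_i(1-x_i)$. This loss will be our flow. It increases with $y_i$ only while $x_i\le1/2$, and $h_i$ is a correction for the few nodes of $K$ that exceed this bound.

Split each defender $i$ into two vertices $i^-$ and $i^+$, joined by the \emph{node arc} $(i^-,i^+)$. Replace each edge $\{i,j\}$ between defenders by the \emph{links} $(i^+,j^-)$ and $(j^+,i^-)$, and each edge $\{0,j\}$ by the link $(0,j^-)$. Let
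\begin{equation*}
g(u)=\begin{cases}0,&u\le0,\\ e^{-u}(1-e^{-u}),&0\le u\le\ln2,\\ 1/4,&u\ge\ln2.\end{cases}
\end{equation*}
Given real \emph{potentials} $\phi_v$ with $\phi_0=\lambda$, the flow on an arc $(u,v)$ is
\begin{equation*}
f_{uv}=\begin{cases}
(\phi_v-\phi_u)_+/\eta&\text{on a link},\\
g(\phi_v-\phi_u-h_i)&\text{on the node arc of }i\in K,\\
(\phi_v-\phi_u-h_i)_+/\eta&\text{on the node arc of }i\in R,\\
(\phi_v-\max(\phi_u,\ell_i))_+/\eta&\text{on the node arc of }i\in S.
\end{cases}
\end{equation*}
An arc carries flow only if $\phi_v>\phi_u$, so the flow is acyclic. Every vertex $v\ne0$ has \emph{demand} $\eta(H-\phi_v)$. For $t\in K$, the vertex $t^+$ has the additional demand
\begin{equation}\label{eq:a}
a_t=(\ell_t-\phi_{t^+})_+/\eta .
\end{equation}
For $v\neq 0$, let $Z_v(\phi)$ be the inflow of $v$ minus its outflow and its total demand.

\begin{lemma}\label{lem:contraction}
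For each $\theta\in\Theta$ the system $Z(\phi)=0$ has a unique solution $\phi(\theta)$. It is $O(n/\eta^2)$-Lipschitz in $\theta$, and it can be computed to $k$ bits in time polynomial in $N$ and $k$.
\end{lemma}

\begin{proof}
The flow $f_{uv}$ is nondecreasing in $\phi_v$, nonincreasing in $\phi_u$, and $(1/\eta)$-Lipschitz in each. So for two vectors of potentials with difference $\Delta=\phi-\phi'$, the flows on $(u,v)$ differ by $\alpha\Delta_v-\alpha'\Delta_u$ for some $\alpha,\alpha'\in[0,1/\eta]$. This term is added to $Z_v$ and, if $u\ne0$, subtracted from $Z_u$. Each demand decreases in its potential at a rate between $\eta$ and $2/\eta$. Hence $Z(\phi)-Z(\phi')=J\Delta$ for a matrix $J$ with nonpositive off-diagonal entries, column sums at least $\eta$, and diagonal entries at most $(n+3)/\eta$.

For $\tau=\eta/(n+3)$, the matrix $I-\tau J$ is nonnegative with column sums at most $1-\tau\eta$. Thus $\phi\mapsto\phi-\tau Z(\phi)$ contracts the $\ell_1$ norm by the factor $1-\tau\eta$. This gives existence, uniqueness, and the algorithm. It also gives $\|Z(\phi)-Z(\phi')\|_1\ge\eta\|\Delta\|_1$. Changing $\theta$ to $\theta'$ changes $Z$ by $O(n/\eta)\|\theta-\theta'\|_\infty$ in the $\ell_1$ norm, and the Lipschitz bound follows. \qed
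\end{proof}

From now on $\phi=\phi(\theta)$.

\begin{lemma}\label{lem:bounds}
Every vertex $v\ne0$ has $\lambda<\phi_v\le H-1$ and inflow at least $\eta$. Every arc $(u,v)$ has $\phi_v-\phi_u\le\Lambda+1$ and $f_{uv}\le n$.
\end{lemma}

\begin{proof}
If the least potential of a vertex other than $0$ were at most $\lambda$, that vertex would have positive demand and no inflow. So $\phi_v>\lambda$.

Suppose that $\phi_v-\phi_u>\Lambda+1$ on some arc. Then $\phi_v>1$, and $f_{uv}\ge1/4$ in each of the four cases. The arc enters the set $\{w:\phi_w\ge\phi_v\}$. This set does not contain $0$, no flow leaves it, and its total demand is at most $2n\eta H<1/4$. This is a contradiction.

Every vertex is reachable from $0$ by at most $2n$ arcs, so $\phi_v\le H-1$. Therefore all demands, and all inflows, are at least $\eta$. Finally, for $t\in K$ the demand $a_t$ is at most the inflow of $t^+$, which is at most $1/4$. So the total demand is at most $n$, and it bounds the flow on each arc. \qed
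\end{proof}

\subsection{From Flows to Strategies}

Define $y_i=\phi_{i^+}-\phi_{i^-}$ and $x_i=1-e^{-y_i}$. By Lemma~\ref{lem:bounds}, $1\le e^{y_i}\le e^2N^4$, and every node arc carries a flow in $(0,n]$. Hence
\begin{equation}\label{eq:nodearcs}
y_i>h_i\ \ (i\in K),\qquad y_i\approx h_i\ \ (i\in R),\qquad 0<\phi_{i^+}-\max(\phi_{i^-},\ell_i)\le n\eta\ \ (i\in S).
\end{equation}

We route attacks by a random walk against the flow. From a vertex $v\ne0$ the walk moves to $u$ with probability proportional to $f_{uv}$. The potential decreases at each step, so the walk reaches $0$ within $2n$ steps. Started at $t^+$ and reversed, it yields a distribution $\mu_t$ on the paths in $P(G)$ with target $t$. Let $r_{ti}$ be the probability that such a path contains $i$. The potential increases by at most $n\eta$ along any link, and it does increase along a link that carries flow. Therefore
\begin{equation}\label{eq:lengths}
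\lambda+y(p)\ge\phi_{t^+}-n^2\eta\ \text{ if }t(p)=t,\qquad \lambda+y(p)\approx\phi_{t^+}\ \text{ if }\mu_t(p)>0 .
\end{equation}
Sending the demand of every vertex along the walk reproduces the flow, by induction in the order of decreasing potential. The demands $\eta(H-\phi_v)$ are negligible, so
\begin{equation}\label{eq:decomposition}
g(y_i-h_i)\approx\sum_{t\in K}a_tr_{ti}\qquad(i\in K).
\end{equation}

The number $a_t$ stands for the expected loss at $t$, and we now define it outside $K$. For $t\in R$ we use~\eqref{eq:a}. For $t\in S$ we put $a_t=e^{-u}(1-e^{-u})$ with $u=(\ell_t-\phi_{t^-})_+$, so that $a_t\approx x_t(1-x_t)$ by~\eqref{eq:nodearcs}. These numbers are not demands in the flow problem. Let
\begin{equation*}
q_t=\frac{a_te^{\ell_t-\lambda}}{d_t},\qquad Q=\sum_{t\in[n]}q_t,\qquad \zeta_i=e^{y_i}\sum_{t\in C(i)}a_tr_{ti},\qquad\bar\zeta_i=\min(\zeta_i,1-\eps).
\end{equation*}
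Define $\Phi:\Theta\to\Theta$ by $\Phi(\lambda,h)=(\lambda',h')$, where $\lambda'$ is the point of $[-\Lambda,1]$ nearest to $\lambda+Q-1$ and
\begin{equation*}
h_i'=\ln\frac{1}{1-\bar\zeta_i}\ \ (i\in R),\qquad h_i'=\ln\frac{\max(\bar\zeta_i,1-\bar\zeta_i)}{1-\bar\zeta_i}\ \ (i\in K).
\end{equation*}

\begin{lemma}\label{lem:fixed}
If $\|\Phi(\theta)-\theta\|_\infty\le\eta$, then $|Q-1|\le\eta$, and $\pi=\sum_tq_t\mu_t/Q$ satisfies $x_i\approx\bar\zeta_i\approx\xi_i(\pi,x)$ for all $i$. No player can gain more than a negligible amount by deviating from $(\pi,x)$.
\end{lemma}

\begin{proof}
\emph{The attacker.} If $\lambda\ge0$, then all $a_t$ vanish by Lemma~\ref{lem:bounds}, and $\lambda'=\lambda-1$. So $\lambda<0$. It follows that $\lambda'<1$, hence $Q\le1+\eta$ and
\begin{equation}\label{eq:total}
\sum_ta_t\le 2e^{\lambda}/\eps\le2N .
\end{equation}
By~\eqref{eq:a}, \eqref{eq:nodearcs}, and~\eqref{eq:total}, every $t$ satisfies $\phi_{t^+}\ge\ell_t-2N\eta$, and $\phi_{t^+}\approx\ell_t$ if $a_t>0$. Let $\tilde\pi=\sum_tq_t\mu_t$. A path $p$ with target $t$ brings the attacker $e^{\ell_t-y(p)}$. By~\eqref{eq:lengths}, the difference $\ell_t-y(p)-\lambda$ is bounded above by a negligible quantity for every $p$, and it is negligible on the support of $\tilde\pi$.

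\emph{The defenders.} For such a path in the support, $q_td_t\beta(p,x)=a_te^{\ell_t-y(p)-\lambda}\approx a_t$. Evaluating~\eqref{eq:xi} at the weights $\tilde\pi$ gives $\xi_i(\tilde\pi,x)\approx\zeta_i$. Since $\xi_i(\tilde\pi,x)\le(1-\eps)Q$, we also have $\zeta_i\approx\bar\zeta_i$. We claim that $x_i\approx\bar\zeta_i$. For $i\in S$ this holds because $\zeta_i=e^{y_i}a_i\approx x_i$. For $i\in R$ it holds because $y_i\approx h_i\approx h_i'$. For $i\in K$, let $M=\max(\bar\zeta_i,1-\bar\zeta_i)$ and $u=y_i-h_i>0$. By~\eqref{eq:decomposition},
\begin{equation*}
e^ug(u)\approx e^{-h_i}\zeta_i\approx\frac{(1-\bar\zeta_i)\bar\zeta_i}{M}=1-M .
\end{equation*}
On $[0,\infty)$ the function $e^ug(u)$ increases at a rate of at least $1/2$, and it equals $1-M$ at $u=-\ln M$. Hence $y_i\approx h_i'-\ln M=-\ln(1-\bar\zeta_i)$, which proves the claim.

\emph{The total probability.} Suppose that $\lambda\le1-\Lambda$, so $e^\lambda\le3N^{-4}$. We have $x_i(1-x_i)\approx e^{-y_i}\zeta_i\le\sum_ta_t$ and $1-x_i\ge\eps/2$. By~\eqref{eq:total}, $\sum_ix_i$ is at most $12/N^2$ plus a negligible amount, which is less than $1/2$. Then every path brings the attacker at least $\eps/2\ge1/(2N)$. But we have seen that no path brings more than $2e^\lambda\le6N^{-4}$, a contradiction. So $\lambda>1-\Lambda$, the point $\lambda'$ is interior to $[-\Lambda,1]$, and $|Q-1|\le\eta$.

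Thus $\xi_i(\pi,x)\approx x_i$, and Lemma~\ref{lem:sufficient} bounds the gains of the coalitions. The gain of the attacker is negligible by the first step. \qed
\end{proof}

\begin{observation}\label{obs:sparse}
At a fixed point of $\Phi$, at most four nodes $i\in K$ have $h_i\ne0$.
\end{observation}
Indeed, such a node has $\bar\zeta_i>1/2$, while $\sum_i\bar\zeta_i^2\approx\sum_ix_i\xi_i\le1$ by Lemmas~\ref{lem:fixed} and~\ref{lem:necessary}.

\subsection{The Algorithm}

Observation~\ref{obs:sparse} confines the search to $s+5$ coordinates at a time. In Algorithm~\ref{alg:main}, $c'$ is a constant that is sufficiently large compared with $c$.

\begin{algorithm}[H]
\hspace*{\algorithmicindent}\textbf{Input:} a game with coalitions, rounded to multiples of $\eps$\\
\hspace*{\algorithmicindent}\textbf{Output:} an $\eps$-NE of this game
\begin{algorithmic}[1]
\FOR{$X\subseteq K$ with $|X|\le4$}
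 \FOR{$\theta\in\Theta$ with all coordinates multiples of $N^{-c'}$ and $h_i=0$ for $i\in K\setminus X$}
  \STATE approximate $\phi(\theta)$ by Lemma~\ref{lem:contraction}, and compute $\Phi(\theta)$ to within $\eta/4$
  \IF{the computed point is within $\eta/2$ of $\theta$ in every coordinate}
   \RETURN the profile $(\pi,x)$ of Lemma~\ref{lem:fixed}, with $\pi$ converted to a list of paths
  \ENDIF
 \ENDFOR
\ENDFOR
\end{algorithmic}
\caption{Finding an approximate NE}\label{alg:main}
\end{algorithm}

\begin{theorem}\label{th:alg}
Every game of Section~\ref{sec:model} has a NE. An $\eps$-NE can be computed in time $(n/\eps)^{O(s(\CC)+1)}$, apart from reading and rounding the input. For arbitrary $\CC$, and $1/\eps$ given in unary, finding an $\eps$-NE is in PPAD.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:contraction} and~\ref{lem:bounds}, the flows and the numbers $a_t$, $e^{y_i}$, and $e^{-\lambda}$ have magnitudes and Lipschitz constants in $\theta$ that are polynomial in $N$. The same holds for the transition probabilities of the walk, whose denominators are at least $\eta$. It holds for $r_{ti}$ too, as the walk has at most $2n$ steps. Since $\bar\zeta_i\le 1-\eps$, the map $\Phi$ has a Lipschitz constant polynomial in $N$. It can be evaluated to $k$ bits in time polynomial in $N$ and $k$, with $r_{ti}$ computed by dynamic programming.

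By Brouwer's theorem $\Phi$ has a fixed point. By Observation~\ref{obs:sparse}, the grid point nearest to it is among those of Algorithm~\ref{alg:main}, and it passes the test. Any point that passes satisfies the hypothesis of Lemma~\ref{lem:fixed}. The number of grid points is $N^{O(s+1)}$.

It remains to list the paths. The proof of Lemma~\ref{lem:fixed} uses only two facts about $\mu_t$: its paths satisfy $\lambda+y(p)\approx\phi_{t^+}$, and they contain $i$ with probability $\approx r_{ti}$. Run the walk with rational transition probabilities, computed from a sufficiently accurate approximation of $\phi$. Its arc probabilities form an acyclic unit flow from $0$ to $t^+$, which we decompose into $O(n^2)$ paths. Both facts hold for the resulting distribution. Rounding $x_i$ and $q_t/Q$ changes the payoffs negligibly.

Finding an approximate fixed point of an efficiently computable Lipschitz map from a box to itself is in PPAD~\cite{Pa,EY}. Applied to $\Phi$, this gives the last claim. Finally, the original game has an $\eps$-NE for every $\eps>0$. The set of profiles is compact and the payoffs are continuous, so a limit point as $\eps\to0$ is a NE. \qed
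\end{proof}

\section{Computational Complexity}\label{sec:complexity}

Both reductions use games in which the values $b_j$ are nearly equal and all investments are small. We first show that the equilibrium conditions of such games are nearly piecewise linear. We then describe two gadgets that the reductions share.

\subsection{Level Networks}

\begin{definition}
A \emph{level network} consists of a graph $G$ and a partition $\CC$ as in Section~\ref{sec:model}, together with a rational \emph{level} $\ell_i$ for each defender. An \emph{$\eta$-solution} consists of lengths $y_i\ge0$ and path flows $f(p)\ge0$, $p\in P(G)$, such that
\begin{align}
&y(p)\ge\ell_{t(p)}-\eta&&\text{for every }p,\label{S1}\\
&y(p)\le\ell_{t(p)}+\eta&&\text{if }f(p)>0,\label{S2}\\
&\Big|y_i-\sum_{p\ni i,\ t(p)\in C(i)}f(p)\Big|\le\eta&&\text{for every }i.\label{S3}
\end{align}
A path with $f(p)>0$ is \emph{used}, and $f_t$ denotes the total flow with target $t$.
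\end{definition}

\begin{lemma}\label{lem:linear}
Consider a level network with at most $B$ defenders and all $|\ell_i|\le B$, where $B\ge 1$. Let $\eta\in(0,1]$ and $\delta=\eta/(c_0B^6)$, for a sufficiently large absolute constant $c_0$. Put $b_i=(1+\delta\ell_i)/2$ and $d_i=1$. Attach to node $0$ any positive number of new leaves, called \emph{anchors}, with $b=1/2$ and $d=\delta^2$, and assign them to existing or new coalitions in any way. From any $\delta^4$-NE of this game, an $\eta$-solution can be computed in polynomial time.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:necessary}, $|x_i-\xi_i|\le2\delta^2$ for all $i$. In particular, $x_i\le3\delta^2$ at an anchor. Let $u(p)=2b_{t(p)}\beta(p,x)$, so that $u^*=\max_pu(p)\ge1-3\delta^2$. Call $p$ \emph{good} if $u(p)\ge u^*-2\delta^2$. Since $\sum_p\pi(p)(u^*-u(p))\le2\delta^4$, the remaining paths have total probability at most $\delta^2$.

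A good path has $\beta(p,x)\ge(1-5\delta^2)/(1+\delta B)\ge1-2\delta B\ge1/2$. If its target $t$ is not an anchor, then $x_t\le2\delta B$ and $\xi_t\le3\delta B$. So the good paths to $t$ have probability at most $6\delta B$. Altogether, the paths of the level network have probability at most $7\delta B^2$. Therefore some path to an anchor is good, and $u^*\le1+2\delta^2$.

It also follows that $x_i=O(\delta B^2)$ for every $i$. On each path of the level network we then have $x(p)=O(\delta B^3)$ and
\begin{equation*}
u(p)=1+\delta\ell_{t(p)}-x(p)+O(\delta^2B^6).
\end{equation*}
Put $y=x/\delta$. Put $f(p)=\pi(p)/\delta$ on the good paths of the level network, and $f(p)=0$ on the others. As $u^*=1+O(\delta^2)$, conditions~\eqref{S1} and~\eqref{S2} hold with error $O(\delta B^6)$. Keeping only the good paths in~\eqref{eq:xi} and replacing the products by $1$ changes $\xi_i$ by $O(\delta^2B^5)$. This gives~\eqref{S3}. \qed
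\end{proof}

The values $b_j$ are assumed to be distinct in~\cite{BCD,KD}. Our hardness results hold under this assumption too. It suffices to perturb the values by at most $\delta^4/4$ and to ask for a $(\delta^4/2)$-NE.

\subsection{Shifters and Copiers}

In the rest of this section $\eta$ is at most a sufficiently small absolute constant, and $u\approx v$ means $|u-v|=O(\eta)$, with an absolute implied constant. Fix a number $L\ge1$.

A \emph{shifter} at a node $e$ consists of two new nodes of the same coalition: $\sigma$ of level $-1$ and $\sigma'$ of level $L$. Its edges are $\{e,\sigma\}$ and $\{\sigma,\sigma'\}$.

A \emph{copier} at a node $e'$, \emph{reading} a nonempty set $I$ of shifters, consists of two new nodes of the same coalition: $\kappa$ of level $-1$ and $\kappa'$ of level $3L$. Its edges are $\{e',\kappa\}$, $\{\kappa,\kappa'\}$, and $\{\sigma,\kappa'\}$ for $\sigma\in I$. We call $\kappa'$ a \emph{connector}.

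Our networks will satisfy the following conditions. The nodes of shifters and copiers have no other edges, except that leaves may be attached to $\kappa$. The coalition of a copier contains only nodes of copiers. All levels other than those of connectors are at most $L$. The graph stays connected when the connectors are deleted.

Fix an $\eta$-solution. For a node $i$ that is not a connector, let $D(i)$ be the least length of a path from $0$ to $i$ that avoids connectors, with $D(0)=0$. For $i\neq 0$ let $\psi(i)=D(i)-y_i$. This is the least value of $D$ among the neighbours of $i$ that are not connectors.

\begin{observation}\label{obs:basic}
No used path ends at a node of level $-1$. If $t$ is not a connector, then:
\begin{enumerate}
\item[(a)] a used path to $t$ avoids connectors, and its prefix ending at any node $i$ has length at most $D(i)+2\eta$;
\item[(b)] if $t$ is a leaf, then $f_t\approx(\ell_t-\psi(t))_+$.
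\end{enumerate}
\end{observation}

\begin{proof}
The first claim follows from~\eqref{S2}. A path through a connector has length at least $3L-\eta>L+\eta$ by~\eqref{S1}. If a prefix of a used path could be shortened by more than $2\eta$, we would obtain a walk to $t$, and hence a path, violating~\eqref{S1}. For (b), note that $y_t\approx f_t$ by~\eqref{S3} and $y_t\ge\ell_t-\psi(t)-\eta$ by~\eqref{S1}. If $f_t>0$, then also $y_t\le\ell_t-\psi(t)+\eta$ by~\eqref{S2}. \qed
\end{proof}

\begin{lemma}\label{lem:gadgets}
Suppose that $D(e)\le L+\eta$ for every node $e$ with a shifter. Then each shifter and each copier satisfies
\begin{equation*}
y_\sigma\approx f_{\sigma'}\approx\frac{L-D(e)}2,\qquad D(\sigma)\approx\frac{L+D(e)}2,\qquad D(\kappa)\approx\max\Big(D(e'),\,\min_{\sigma\in I}D(\sigma)\Big).
\end{equation*}
\end{lemma}

\begin{proof}
The coalition of $\sigma$ has no connectors, so a used path through $\sigma$ with target in $C(\sigma)$ ends at $\sigma'$. Hence $y_\sigma\approx f_{\sigma'}\approx(L-D(e)-y_\sigma)_+$. Together with $D(\sigma)=D(e)+y_\sigma$, this gives the claims about shifters.

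Consider a copier, and let $M=\min_{\sigma\in I}D(\sigma)\le L+O(\eta)$. By~\eqref{S1} and~\eqref{S3}, we shall see that both $y_{\kappa'}$ and $f_{\kappa'}$ are large. First, \eqref{S1} gives $y_{\kappa'}\ge2L-O(\eta)$, and this holds for every connector. A path through two connectors therefore has length at least $5L-O(\eta)$ and is not used. So a connector can occur on a used path only as its target, and~\eqref{S3} gives $f_{\kappa'}\ge2L-O(\eta)$. It also shows that, up to $\eta$, the length $y_\kappa$ is the flow that reaches $\kappa'$ from $\kappa$.

By~\eqref{S1} and~\eqref{S2}, a used path can reach $\kappa'$ only from a neighbour $v$ with $D(v)\le\min(D(\kappa),M)+2\eta$. If all of them came from $\kappa$, we would have $D(\kappa)\ge y_\kappa\ge2L-O(\eta)>M+2\eta$, which is impossible. So one comes from a shifter, and $D(\kappa)\ge M-2\eta$. Also $D(\kappa)=D(e')+y_\kappa\ge D(e')$. For the upper bound, either some used path reaches $\kappa'$ from $\kappa$, and $D(\kappa)\le M+2\eta$, or $y_\kappa\le\eta$, and $D(\kappa)\le D(e')+\eta$. \qed
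\end{proof}

Note that the formulas for a shifter do not involve the copiers that read it. The attacks on their connectors pass through the shifter, but they are aimed at another coalition.

\subsection{Hardness for Inverse Polynomial Precision}

An instance of \textsc{Pure-Circuit} is a set of variables and gates, in which each variable is the output of exactly one gate. Cycles are allowed. A solution assigns $0$, $1$, or $\bot$ to each variable, subject to the following rules.
\begin{itemize}
\item A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and it is $0$ if some input is $1$.
\item A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs are equal to it.
\end{itemize}
Finding a solution is PPAD-complete~\cite[Theorem~2.1]{DFHM}.

\begin{lemma}\label{lem:circuit}
There is a constant $\eta>0$ with the following property. From an instance of \textsc{Pure-Circuit} with $m$ variables one can construct, in polynomial time, two level networks with at most $44m$ defenders and levels in $[-1,1080]$. In the first, every coalition has two members. The second has two coalitions. An $\eta$-solution of either yields a solution of the instance in polynomial time.
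\end{lemma}

\begin{proof}
We give each variable $v$ a set of inputs $I(v)$ and a threshold $\tau_v\in\{22,33\}$. The output of a NOR gate gets the two inputs of the gate and threshold $22$. For a PURIFY gate with input $u$ and outputs $v,w$, we introduce new variables $v',w'$ and put
\begin{equation*}
I(v')=I(w')=\{u\},\quad I(v)=\{v'\},\quad I(w)=\{w'\},\quad \tau_{v'}=\tau_v=\tau_w=22,\quad\tau_{w'}=33 .
\end{equation*}

Let $(k,L)=(9,90)$ in the first network and $(k,L)=(6,360)$ in the second. Each of the at most $2m$ variables $v$ gets the gadget of Figure~\ref{fig:gadget}. It has a path $0,e_1,\ldots,e_k$ of new nodes of level $-1$. At $e_k$ we attach a shifter, and a copier that reads the shifters of the variables in $I(v)$. To the node $\kappa$ of this copier we attach leaves $t_1,\ldots,t_k$ of level $L-\tau_v$. In the first network the coalitions are the pairs $\{e_j,t_j\}$, $\{\sigma,\sigma'\}$, and $\{\kappa,\kappa'\}$. In the second, the nodes of all the copiers form one coalition, and all the other defenders form the other.

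\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=1.5cm,y=1.1cm,v/.style={circle,draw,minimum size=0.7cm,inner sep=0}]
\node[v] (o) at (0,0) {$0$};
\node[v] (e1) at (1,0) {$e_1$};
\node[v] (ek) at (2.3,0) {$e_k$};
\node[v] (s) at (3.3,-1.3) {$\sigma$};
\node[v] (s2) at (4.5,-1.3) {$\sigma'$};
\node[v,fill=black!15] (k) at (3.3,0) {$\kappa$};
\node[v,fill=black!15] (k2) at (3.3,1.2) {$\kappa'$};
\node[v] (t1) at (4.5,0.6) {$t_1$};
\node[v] (tk) at (4.5,-0.4) {$t_k$};
\node (inp) at (1.4,1.2) {shifters of $I(v)$};
\node (outp) at (1.2,-1.3) {connectors reading $v$};
\draw[thick] (o)--(e1) (ek)--(s) (s)--(s2) (ek)--(k) (k)--(k2) (k)--(t1) (k)--(tk);
\draw[thick,dotted] (e1)--(ek) (t1)--(tk);
\draw[thick,dashed] (inp)--(k2) (outp)--(s);
\end{tikzpicture}
\caption{The gadget of a variable $v$. The copier is shaded, and dots indicate omitted nodes.}\label{fig:gadget}
\end{figure}

Without the connectors the graph is a tree. So a used path through $e_j$ with target in $C(e_j)$ ends at $\sigma'$ or at a leaf $t_i$ of the same gadget. If such a path exists for some $j$, then $D(e_k)\le L+\eta$ by~\eqref{S2}. Otherwise $D(e_k)\le k\eta$ by~\eqref{S3}. Thus Lemma~\ref{lem:gadgets} applies.

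Let $\omega_v$ be the length of the node $\sigma$ of $v$, and let $\omega_v^{\mathrm{in}}=\max_{u\in I(v)}\omega_u$. In the gadget of $v$,
\begin{equation*}
D(e_k)\approx L-2\omega_v,\qquad D(\sigma)\approx L-\omega_v,\qquad D(\kappa)\approx L-\min(2\omega_v,\omega_v^{\mathrm{in}}).
\end{equation*}
By Observation~\ref{obs:basic}(b), each $f_{t_j}\approx\nu$, where $\nu=(\min(2\omega_v,\omega^{\mathrm{in}}_v)-\tau_v)_+$. Now apply~\eqref{S3} to $e_1,\ldots,e_k$. In the first network $y_{e_j}\approx\nu$, so $90-2\omega_v\approx9\nu$. In the second $y_{e_j}\approx6\nu+\omega_v$, so $360-2\omega_v\approx36\nu+6\omega_v$. In both cases
\begin{equation*}
\omega_v\approx45-\tfrac92\big(\min(2\omega_v,\omega_v^{\mathrm{in}})-\tau_v\big)_+ .
\end{equation*}
Since $\omega_v\ge0$, the minimum is at most $\tau_v+10+O(\eta)\le43+O(\eta)$. For a small constant $\eta$ we conclude that
\begin{equation}\label{eq:gate}
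\omega_v^{\mathrm{in}}\le\tau_v\implies\omega_v\ge44,\qquad\omega_v^{\mathrm{in}}\ge\tau_v+11\implies\omega_v\le22 .
\end{equation}

Assign $0$ to $v$ if $\omega_v\le22$, assign $1$ if $\omega_v\ge44$, and assign $\bot$ otherwise. By~\eqref{eq:gate} the NOR gates are satisfied. In a PURIFY gate whose input $u$ is $0$ or $1$, both $v'$ and $w'$ take the opposite value, so $v=w=u$. For an arbitrary input, either $\omega_u\ge33$, and then $v'=0$ and $v=1$, or $\omega_u\le33$, and then $w'=1$ and $w=0$. \qed
\end{proof}

\begin{theorem}\label{th:hard}
Fix $\alpha>0$. For each $n$ let $\CC_n$ be a partition of $[n]$, computable in time polynomial in $n$, and suppose that $s(\CC_n)\ge n^\alpha$ for all large $n$. Finding an $n^{-\alpha}$-NE of a given game with $n$ defenders and partition $\CC_n$ is PPAD-complete. In particular, this holds for two coalitions of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, and for the partition with $\lfloor n/2\rfloor$ pairs.
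\end{theorem}

\begin{proof}
Membership follows from Theorem~\ref{th:alg}. For hardness, take an instance of \textsc{Pure-Circuit} with $m$ variables. Let $B=\max(44m,1080)$, and take $\eta$ from Lemma~\ref{lem:circuit} and $\delta$ from Lemma~\ref{lem:linear}. Choose $n$, polynomial in $m$, so large that $s(\CC_n)>B^2$ and $n^{-\alpha}\le\delta^4/2$.

If $\CC_n$ has at least $B$ coalitions that are not singletons, we place the pairs of the first network of Lemma~\ref{lem:circuit} in distinct coalitions. Otherwise $\CC_n$ has two coalitions with at least $B$ members each, and we place the two coalitions of the second network in them. All the remaining defenders become anchors, and there is at least one since $n>B$. By Lemmas~\ref{lem:linear} and~\ref{lem:circuit}, an $n^{-\alpha}$-NE yields a solution of the instance. \qed
\end{proof}

The nodes $e_j$ that carry the signals are never the targets of used paths. They are protected only on behalf of their partners, which is the phenomenon anticipated in~\cite{KD}.

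\subsection{Hardness for High Precision}

A single coalition, together with independent defenders, can evaluate a circuit if the signals are allowed to fade exponentially. Eight pairs then suffice to feed its outputs back to its inputs.

Mehta~\cite[Theorem~14 of the arXiv version]{Me} proved that it is PPAD-hard to find a fixed point of a map $F:[0,1]^2\to[0,1]^2$ given by a circuit with rational constants, addition, maximum, and multiplication by rational constants. By a standard argument~\cite{EY}, it is also hard to find $z\in[0,1]^2$ with
\begin{equation}\label{eq:brouwer}
\|F(z)-z\|_\infty\le\rho,
\end{equation}
where $\rho>0$ is given in binary. Indeed, the minimum of the left side over a linear piece containing $z$ is the value of a linear program of polynomial size, so it is zero once $\rho$ is exponentially small. For problem~\eqref{eq:brouwer} we can round the constants to dyadic numbers of polynomial length and truncate the outputs to $[0,1]$. We may thus assume that the circuit uses only the constant $1$ and the operations $u+v$, $-v$, $v/2$, and $v_+$.

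A \emph{flow circuit} has four input wires, with nonnegative values $z_1,z_2,\bar z_1,\bar z_2$, and a sequence of gates. Each gate consumes wires that have not been consumed before, and produces new ones. A \emph{sum} consumes two wires and produces their sum. A \emph{$\Delta$-split}, where $0\le\Delta\le4$, consumes a wire of value $A$ and produces two wires, of values
\begin{equation*}
\tfrac12(A-\Delta)_+\qquad\text{and}\qquad A-\tfrac12(A-\Delta)_+ .
\end{equation*}
Both gates preserve the total value and are nonexpansive in the $\ell_1$ norm.

\begin{lemma}\label{lem:flowcircuit}
Given $F$, one can compute in polynomial time a number $\gamma\in(0,1]$ and a flow circuit with four distinguished unconsumed wires $o_1,o_2,\bar o_1,\bar o_2$, with the following properties. The value of $o_j$ is always $\bar z_j/4$. If $z\in[0,1]^2$ and $\bar z=\mathbf1-z$, the value of $\bar o_j$ is $\frac14\big(z_j+\gamma(F_j(z)-z_j)\big)$.
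\end{lemma}

\begin{proof}
Say that a wire \emph{represents} a function $v(z)$ at scale $2^{-k}$ if its value is $\chi+2^{-k}v(z)$ whenever $z\in[0,1]^2$ and $\bar z=\mathbf1-z$, for a known constant $\chi\ge0$. A $0$-split turns a representation into two at half the scale. So representations can be reused and brought to a common scale.

Using $0$-splits, set aside wires of values $\bar z_j/4$ and $z_j/2$. The remaining halves of the inputs represent $z_j$ and $-z_j$. Their sum at a common scale has a constant value $2^{-k}$, so it represents both $1$ and $-1$. We now construct representations of $v$ and $-v$ for every function $v$ computed in the circuit for $F$. Addition, negation, and halving are immediate. For $v_+$, apply a $\chi$-split to a wire of value $\chi+2^{-k}v$. (If $\chi>4$, a $4$-split has the same effect, since no value exceeds $4$.) The outputs are
\begin{equation*}
2^{-k-1}v_+\qquad\text{and}\qquad\chi+2^{-k}v-2^{-k-1}v_+ .
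\end{equation*}
The first represents $v_+$. The second, added to a representation of $-v$ at scale $2^{-k}$, represents $-v_+$. Each operation increases the largest exponent $k$ by $O(1)$, so the construction has polynomial size.

We end with wires of values $\chi_j+\frac\gamma2(F_j(z)-z_j)$ for a common $\gamma\in(0,1]$. Add the wire $z_j/2$ that was set aside, and apply a $\chi_j$-split. Since $z_j+\gamma(F_j(z)-z_j)\in[0,1]$, the first output has the value required of $\bar o_j$. \qed
\end{proof}

\begin{theorem}\label{th:precision}
Finding an $\eps$-NE, with $\eps$ given in binary, is PPAD-hard even when $\CC$ consists of one large coalition, eight pairs, and singletons, so that $s(\CC)=16$.
\end{theorem}

\begin{proof}
Take the flow circuit of Lemma~\ref{lem:flowcircuit}. Let $m$ be its number of gates and let $L=40(m+2)$.

\emph{The network.} Each wire becomes a node that forms a singleton coalition. The input wires have level $20(m+1)$. The wires produced by the $j$-th gate have level $20(m+1-j)$, increased by $\Delta$ for the first output of a $\Delta$-split. A \emph{relay} is a new node of level $-1$. The output of a sum is adjacent to both of its inputs. The input of a split is joined to each of the two outputs through a separate relay. Every unconsumed wire is joined to node $0$ through a relay of its own.

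We attach shifters to the relays that join $o_1,o_2,\bar o_1,\bar o_2$ to node $0$, and copiers to the four input wires. The copier at $z_j$ reads the shifter of $o_j$, and the copier at $\bar z_j$ reads the shifter of $\bar o_j$. Each shifter and each copier is a coalition. To each of the four nodes $\kappa$ we attach eight leaves of level $L/2+1/8$. These leaves and all the relays form the large coalition $K$.

Fix an $\eta$-solution, and let $A(i)$ be the flow through $i$ with target in $K$. All of this flow ends at the $32$ leaves. By~\eqref{S3}, $y_e\approx A(e)$ for every relay $e$.

\emph{Distances.} A relay $e$ adjacent to $0$ has $D(e)=y_e\le L+\eta$, by~\eqref{S2} if $A(e)>0$ and by~\eqref{S3} otherwise. So Lemma~\ref{lem:gadgets} applies, and $D(\kappa)\ge L/2-O(\eta)$ for each copier. By Observation~\ref{obs:basic}(b), each leaf in $K$ receives at most $1/8+O(\eta)$. Hence every relay has length at most $5$.

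We claim that every wire $w$ satisfies
\begin{equation}\label{eq:wires}
\psi(w)\le\ell_w-10\qquad\text{and}\qquad|D(w)-\ell_w|\le\eta .
\end{equation}
The first inequality implies the second: it gives $y_w\ge10-\eta$ by~\eqref{S1}, so $f_w>0$ by~\eqref{S3}, and~\eqref{S2} applies. For an unconsumed wire, $\psi(w)\le5$ and $\ell_w\ge20$. Any other wire is joined, directly or through a relay, to a wire of level at most $\ell_w-16$. The claim follows by induction on the level.

In particular, $D(w)<L/2$ for an input wire $w$. If its copier reads the shifter at the relay $e$, then $D(\kappa)\approx(L+A(e))/2$. So the total flow to the eight leaves of this copier is
\begin{equation}\label{eq:feedback}
(1-4A(e))_++O(\eta).
\end{equation}

\emph{Gates.} Consider a used path with target in $K$, and a wire $w$ on it. By Observation~\ref{obs:basic}(a) and~\eqref{eq:wires}, the predecessor $v$ of $w$ satisfies $D(v)\le\psi(w)+2\eta\le\ell_w-9$. The neighbours of $w$ that belong to the gate producing $w$, or to its copier, have $D\ge\ell_w-\eta$. So $v$ belongs to the gate consuming $w$, or it is the relay joining $w$ to $0$. Read backwards, the path therefore runs from a leaf and its node $\kappa$ to an input wire, follows the circuit to an unconsumed wire, and continues through a relay to $0$. It follows that $A$ is conserved at every gate. It also follows that $A(w)$ equals~\eqref{eq:feedback} for an input wire, and that an unconsumed wire has the same value of $A$ as the relay joining it to $0$.

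Consider a $\Delta$-split with input $w$, outputs $w_1,w_2$, and relays $e_1,e_2$. Write $A_i=A(w_i)=A(e_i)$, so that $A_1+A_2=A(w)$ and $D(e_i)\approx\ell_{w_i}+A_i$. If $A_1>0$, then $D(e_1)\le D(e_2)+2\eta$, which gives $\Delta+A_1\le A_2+O(\eta)$. Likewise, if $A_2>0$, then $A_2\le\Delta+A_1+O(\eta)$. In every case $A_1\approx\frac12(A(w)-\Delta)_+$. Thus $A$ satisfies each gate up to $O(\eta)$. The gates are nonexpansive, so $A$ evaluates the whole circuit with error $O(m\eta)$.

\emph{The fixed point.} Let $X_j$ and $\bar X_j$ be the values of $A$ at the input wires $z_j$ and $\bar z_j$. Put $z_j^*=(1-\bar X_j)_+\in[0,1]$. By~\eqref{eq:feedback}, $\bar X_j\le1+O(\eta)$, so $\bar X_j\approx1-z_j^*$. Applied to $o_j$, formula~\eqref{eq:feedback} gives $X_j=z_j^*+O(m\eta)$. So the inputs are within $O(m\eta)$ of $(z^*,\mathbf1-z^*)$. Applied to $\bar o_j$, the same formula now gives
\begin{equation*}
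1-z_j^*=1-z_j^*-\gamma\big(F_j(z^*)-z_j^*\big)+O(m\eta).
\end{equation*}
Hence $\|F(z^*)-z^*\|_\infty=O(m\eta/\gamma)$. Taking $\eta$ to be a small constant multiple of $\gamma\min(\rho,1)/m$ ensures~\eqref{eq:brouwer}. This number has polynomially many bits. Lemma~\ref{lem:linear}, with one anchor as a singleton coalition, completes the reduction. \qed
\end{proof}

\section{Conclusions}\label{sec:conclusions}

For quadratic costs, the difficulty of approximating a NE of the attack and defense game depends on how many defenders coordinate outside the largest coalition. One alliance of any size, surrounded by independent defenders, admits a fully polynomial approximation scheme. Two large alliances, or many bilateral ones, make the problem PPAD-complete.

Two questions remain. Theorem~\ref{th:precision} does not cover $s<16$. In particular, we do not know whether one coalition among independent defenders can be handled in time polynomial in $n$ and $\log(1/\eps)$. Theorem~\ref{th:hard} concerns inverse polynomial $\eps$, and it leaves open the complexity of general partitions for constant $\eps$.

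\end{document}
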